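# Exact Limits of Classification with Rare and Weak Features under Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately two Gaussian classes can be separated, from fewer examples than dimensions, when an adversary rewrites a fraction $\eta$ of the training examples. The coordinates of the class mean may be drawn from any bounded distribution. When the total signal is not too large, the optimal error exponent is the value of a one-dimensional optimal transport problem. An attack that preserves the distribution of the sample enforces this exponent against every classifier. A linear classifier attains it against every attack, provided that the learner may report tampering. As a consequence, we locate the classification boundary of the rare-weak model under poisoning. Whether or not tampering may be reported, the boundary moves by $O(\eta)$ when the relevant features are very rare, and by an explicit multiple of $\sqrt\eta$ when they are moderately rare. Sufficiently weak features become worthless, however many there are.

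## 1 Introduction

A classifier trained on far fewer examples than features can be nearly optimal even though no single feature is known to be useful. Chatterji and Long [CL21] proved that this happens for the maximum margin classifier on a two-class mixture, even when an adversary corrupts a constant fraction of the labels. They attributed its accuracy in part to a "wisdom of the crowds" among weak features, and they compared it with the frontier of learnability in the rare-weak model [DJ08, Jin09].

That frontier was computed for clean data, and label noise leaves the features intact. Where does the frontier lie when the adversary can rewrite whole examples, as in the nasty noise model [BEK02]? Does the wisdom of the crowds survive?

The usual tools of robust statistics do not answer these questions. Each coordinate of the class mean is of order $n^{-1/2}$, up to logarithms, so the adversary can erase or reverse any one of them. Near the frontier the mean cannot be estimated even from clean data, so guarantees for robust estimation are vacuous. The learner's one advantage is that the adversary must use the same examples to attack all of the features.

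In this paper we compute what that advantage is worth, for an arbitrary bounded distribution $\pi$ of feature strengths. We define a number $V(\pi,\eta)$ through a transport problem involving a single feature. With $n$ examples and $p$ features, the optimal error exponent is $pV/(2n)$. Theorem 3 gives the precise statement. Its bounds match for learners that may raise an alarm on a tampered sample. Without an alarm, our upper bound discards a fraction $\eta$ of the examples.

We then evaluate $V$ in the rare-weak model, where $\beta$ measures the rarity of the relevant features and $r$ their strength. On clean data, learning is possible when $r>\rho(\beta)$, where $\rho$ is the function in (2) below. Under poisoning, with or without an alarm, the critical strength for small $\eta$ is as follows.

| Rarity | Clean data | Poisoned data |
|---|---|---|
| $0<\beta<1/2$ | $0$ | $\Theta(\eta\beta)$ |
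| $1/2<\beta<3/4$ | $\rho(\beta)$ | $\rho(\beta)+\sqrt{\eta(2\beta-1)(3-4\beta)}+O(\eta)$ |
| $3/4\le\beta<1$ | $\rho(\beta)$ | $\rho(\beta)+O(\eta)$ |

Section 3 states the conditions under which each lower bound holds. In the first row, clean data allow features whose $z$-scores tend to zero polynomially fast, whereas poisoned data require $z$-scores that tend to infinity. In the other two rows, learning survives poisoning at strengths for which the mean still cannot be estimated.

The proof rests on one observation. An adversary who wishes to go unnoticed must give the corrupted entries the same distribution, across features, as clean entries. It remains free to decide which features receive which entries, and this decision is a coupling. The best coupling gives the attack. The dual potentials of the transport problem give a test, and every sample that passes the test yields an accurate classifier.

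### 1.1 Related Work

The clean boundary is due to Donoho and Jin [DJ08], Jin [Jin09], and Ingster, Pouet and Tsybakov [IPT09]. Fan, Jin and Yao [FJY13] extended it to correlated features. Helmbold and Long [HL12] showed that accurate votes over weak features may have to include many irrelevant ones. The bounds of [CL21] have been sharpened and extended in [CGB21, WT22, HVZ25, TCFB25], and optimality under label flips is studied in [BLR26]. In these papers the features are uncorrupted.

The closest work on corrupted features concerns robust mean testing with fewer examples than dimensions [Nar22, CHLLN23]. It finds the sample complexity of deciding whether an unstructured mean is zero, up to logarithmic factors. We borrow from it the step of searching for a large subsample that passes checks which clean subsamples pass. Minimax rates for robust estimation of a constrained mean are known up to constant factors [PN26], but they do not address classification below the estimation threshold. To our knowledge, neither a formula for the optimal error under a general distribution of feature strengths nor a rare-weak boundary has been published for poisoned data. Section 7 discusses further connections.

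## 2 Definitions, Notation and Assumptions

The letter $C$ denotes a large absolute constant whose value may change. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $u_+=\max\{u,0\}$, and $u_-=\max\{-u,0\}$. Fix $0<\eta<1/2$ such that $m=\eta n$ is an integer, and put
$$\alpha=\sqrt{1-\eta},\qquad \sigma=\sqrt\eta .$$

The data are generated in three steps.

1. The numbers $M_1,\dots,M_p$ are drawn independently from a distribution $\pi$ on $[-\tau,\tau]$, and $\mu=(M_1,\dots,M_p)/\sqrt n$. Thus $M_j$ is the expected $z$-score of feature $j$.
2. Each of $n$ independent clean examples has a uniform label $y\in\{-1,1\}$ and features $x\sim\mathsf N(y\mu,I_p)$.
3. An adversary who knows $\mu$, the sample and the learner replaces at most $m$ examples by arbitrary ones.

The learner knows $\pi$ and $\eta$. Its error, denoted $\mathrm{err}$, is the probability of misclassifying a fresh clean example. For the linear classifier $\mathrm{sign}(w\cdot x)$ this is $\Phi(-\mu\cdot w/\|w\|)$. A *learner with an alarm* may report tampering instead of returning a classifier. Statements about the distribution of the sample include the draw of $\mu$. We write $\Gamma=\mathbb E\|\mu\|^2$.

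**Definition 1.** Let $M\sim\pi$ and $G_1,G_2\sim\mathsf N(0,1)$ be independent, and let
$$X=\alpha M+G_1,\qquad Y=\sigma M+G_2,\qquad S=\alpha X+\sigma Y .$$
A joint distribution of $(M',X,Y)$ is an *admissible coupling* if $(X,Y)$ has the distribution above and $(M',X)$ is distributed as $(M,X)$. Define
$$V(\pi,\eta)=\min\ \mathbb E\big[\,\mathbb E[M'\mid S]^2\,\big],\tag{1}$$
where the minimum is over admissible couplings.

Here $X$, $Y$ and $S$ are the $z$-scores of one feature on the untouched examples, the corrupted examples and the whole sample. The definition makes sense for every $\eta\in(0,1)$. We also use $D=\alpha Y-\sigma X$, which is standard normal and independent of $(M,S)$.

**Example 2 (Rare-weak model).** Let $p\to\infty$ with $n=p^{\theta+o(1)}$ for a fixed $\theta\in(0,1)$, and let $N=p/n$. For fixed $\beta\in(0,1)$ and $r>0$, set
$$\pi=(1-\varepsilon)\delta_0+\tfrac\varepsilon2(\delta_\tau+\delta_{-\tau}),\qquad \varepsilon=N^{-\beta},\qquad \tau=\sqrt{2r\log N}.$$
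Both the positions and the signs of the relevant features are unknown. In this normalization the clean boundary [Jin09, IPT09, FJY13] is $r=\rho(\beta)$, where
$$\rho(\beta)=\begin{cases}0,&\beta\le1/2,\\ \beta-1/2,&1/2<\beta<3/4,\\ (1-\sqrt{1-\beta})^2,&\beta\ge3/4.\end{cases}\tag{2}$$

## 3 Main Result and Its Consequences

**Theorem 3.** *Let $\Delta=\sqrt{pV(\pi,\eta)/n}$ and $\xi=(\Gamma+\tau^2)/\sqrt{\eta n}$.*

*(a) There is an adversary that changes no label and whose output has exactly the distribution of a clean sample. If $\xi\le1/C$, then against this adversary every learner, linear or not, has*
$$\mathbb E[\mathrm{err}]\ge(1-C\xi^{1/4})\,\Phi(-\Delta-C\xi^{1/4}).$$

*(b) If $\Delta\ge C\tau$, there is a learner with an alarm for which the following holds with probability at least $1-e^{-n}$. It raises no alarm on the clean sample. On every corruption of that sample, it either raises the alarm or returns a linear classifier with*
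$$\mathrm{err}\le\Phi(-\Delta+C\tau).$$

*(c) Let $\pi'$ be the distribution of $\alpha M$, and let*
$$\Delta'=\sqrt{\frac{p\,V(\pi',\eta/(1-\eta))}{(1-\eta)n}}.$$
*If $\Delta'\ge C\tau$, there is a learner without an alarm that, with probability at least $1-e^{-n}$, returns a linear classifier with $\mathrm{err}\le\Phi(-\Delta'+C\tau)$ on every corruption.*

An alarm is useless against the adversary of part (a), since it sounds exactly as often as on clean data. Hence $\Delta^2/2$ is the optimal error exponent for learners with a false alarm probability of at most $e^{-n}$, whenever $\xi\to0$ and $\Delta/(1+\tau)\to\infty$. For fixed $\eta$, the restriction $\Gamma=o(\sqrt n)$ says that the Bayes error is $\exp(-o(\sqrt n))$.

On clean data the quantity corresponding to $V$ is $\mathbb E[\mathbb E[M\mid S]^2]$. It is positive for every $\pi\ne\delta_0$, so enough weak features always add up. Under poisoning they need not.

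**Theorem 4.** *Let $\pi$ be symmetric. Then $V(\pi,\eta)=0$ in each of the following cases:*

*(i) $\tau^2\le\frac25\cdot\frac\eta{1-\eta}$;*

*(ii) $\pi(\{0\})\ge1-\varepsilon\ge1/2$ and $\tau^2\le\frac23\cdot\frac\eta{1-\eta}\log(1/\varepsilon)$.*

For example, fix $\eta$, and let $M=\pm\sqrt{\eta/3}$ and $p=n^{1.4}$. On clean data the sample mean gives a classifier with error $\exp(-\Theta(n^{0.4}))$. After an undetectable attack, no classifier has expected error below $1/2-o(1)$.

We now turn to the rare-weak model. Put $a=\alpha\sqrt r$ and $b=\sigma\sqrt r$. For $(x,y)\in\mathbb R^2$, define
$$t=\alpha x+\sigma y,\qquad I=\beta+(x-a)^2+(y-b)_+^2,\qquad J(t)=\min\{t^2,\ \beta+(t-\sqrt r)_+^2\}.$$
Call $r$ *feasible* if some $(x,y)$ with $t\ge0$ satisfies
$$I\le x^2+y_-^2\qquad\text{and}\qquad 2I-J(t)\le1.\tag{3}$$
Let $r^*(\beta,\eta)$ be the infimum of the feasible $r$.

Scores are measured here in units of $\sqrt{2\log N}$. The first inequality says that relevant features with clean score $x$ cannot all be hidden below level $t$, because there are too few irrelevant ones to trade places with. The second says that those remaining outvote the noise.

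**Theorem 5.** *Consider Example 2 with $\eta$ fixed.*

*(a) Let $\beta>1/2$ and $\eta\le\min\{\rho(\beta)/2,\ 1-\beta,\ 1/6\}$.*

- *If $r>r^*$, then $\Delta\ge N^\kappa$ for some $\kappa>0$ and all large $p$. Hence the error in Theorem 3(b) tends to zero.*
- *If $r<r^*$, an adversary that preserves the distribution of the sample forces every linear learner to have expected error at least $1/2-o(1)$. The same holds for all learners if $\Gamma=o(n)$, which is automatic when $p\le n^3$.*

*(b) For fixed $\beta>1/2$, as $\eta\to0$,*
$$r^*(\beta,\eta)=\rho(\beta)+\sqrt{\eta\,(2\beta-1)(3-4\beta)_+}+O(\eta).\tag{4}$$

*(c) Let $\beta<1/2$. If $r>\eta\beta/(1-\eta)$, then $\Delta^2\ge N^{1-2\beta}$ for large $p$. If $r\le\eta\beta/(3(1-\eta))$, then $\Delta=0$ for large $p$.*

In the second case of part (c), Theorem 3(a) rules out all learners when $\Gamma=o(\sqrt n)$.

Theorem 3(c) replaces $(r,\eta)$ by $((1-\eta)r,\eta/(1-\eta))$. This changes (4) by only $O(\eta)$, which gives the following.

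**Corollary 6.** *Fix $\beta>1/2$ and let $\eta$ be small enough. A learner without an alarm achieves vanishing error against every adversary if*
$$r>\frac{r^*(\beta,\eta/(1-\eta))}{1-\eta}.$$
*Therefore (4) also gives the boundary for learners without an alarm.*

## 4 Proof of Theorem 3

Let $Z$ be the matrix with rows $z_i=y_ix_i$. On clean data these rows are independent $\mathsf N(\mu,I_p)$ vectors given $\mu$, and they are independent of the labels. For a set $\mathcal N$ of $m$ rows, put
$$X_j^{\mathcal N}=\frac{\sum_{i\notin\mathcal N}z_{ij}}{\sqrt{n-m}},\qquad Y_j^{\mathcal N}=\frac{\sum_{i\in\mathcal N}z_{ij}}{\sqrt m},\qquad S_j=\frac{\sum_iz_{ij}}{\sqrt n}.$$
For a clean sample and fixed $\mathcal N$, the triples $(M_j,X_j^{\mathcal N},Y_j^{\mathcal N})$ are independent copies of $(M,X,Y)$. They are also independent of the residuals, that is, the entries minus the means of their two groups.

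**Lemma 7.** *The minimum in (1) is attained. At a minimizer, the function $f(S)=\mathbb E[M'\mid S]$ satisfies $|f|\le\tau$. Moreover, $\mathbb E[f(S)M']\ge V$ under every admissible coupling.*

*Proof.* The admissible couplings form a convex, weakly compact set. Along a convergent sequence, $\mathbb E[M'g(S)]$ converges for every bounded continuous $g$. The functions $\mathbb E[M'\mid S]$ are bounded by $\tau$, so they converge weakly in $L^2$. These functions therefore form a convex, weakly compact subset of $L^2$. Its element $f$ of least norm satisfies $\langle f,f'\rangle\ge\|f\|^2$ for every other element $f'$. ∎

### 4.1 The Attack

Fix any admissible coupling. The adversary chooses $\mathcal N$ uniformly at random. For each $j$ independently, it draws $Y_j'$ from the conditional distribution of $Y$ given $(M',X)=(M_j,X_j^{\mathcal N})$. It then adds $(Y_j'-Y_j^{\mathcal N})/\sqrt m$ to $z_{ij}$ for each $i\in\mathcal N$, keeping the labels. Call the result $Z'$.

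**Lemma 8.** *The matrix $Z'$ is distributed as $Z$ and is independent of $\mathcal N$. Given $(Z',\mathcal N)$, the $M_j$ are independent, and $M_j$ is distributed as $M'$ given $(X,Y)=(X_j^{\mathcal N},Y_j')$.*

*Proof.* Given $\mathcal N$, the triples $(M_j,X_j^{\mathcal N},Y_j')$ are independent draws from the coupling. The residuals are unchanged and are independent of these triples. A column is determined by its pair $(X,Y)$ and its residuals, and that pair has the clean distribution. So $Z'$ has the clean distribution for every value of $\mathcal N$. The last claim follows from the same description. ∎

We measure what $Z'$ reveals by comparing two draws from the posterior. Let $(\mathcal N_1,\mu^{(1)})$ and $(\mathcal N_2,\mu^{(2)})$ be conditionally independent copies of $(\mathcal N,\mu)$ given $Z'$. Write $M^{(k)}=\sqrt n\,\mu^{(k)}$, and define
$$\omega=\frac{|\mathcal N_1\cap\mathcal N_2|-\eta^2n}{\eta(1-\eta)n},\qquad W=\mathbb E\big[\,\mathbb E[\,|M'|\mid S]^2\,\big].$$

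**Lemma 9.** *We have $\mathbb P(|\omega|>u)\le2e^{-\eta nu^2/2}$. Given $\mathcal N_1$ and $\mathcal N_2$, the triples $(S_j,M_j^{(1)},M_j^{(2)})$ are independent and identically distributed, and*
$$\Big|\mathbb E[M_j^{(1)}M_j^{(2)}]-\mathbb E\big[\mathbb E[M'\mid S]^2\big]\Big|\le|\omega|\,\mathbb EM^2,\tag{5}$$
$$\mathbb E\big|M_j^{(1)}M_j^{(2)}\big|\le\tau^2(W/\tau^2)^{1/(1+|\omega|)}.\tag{6}$$

*Proof.* By Lemma 8, the two sets are independent, uniform and independent of $Z'$. The tail bound is then (A2) of Appendix A, and independence across columns follows from Lemma 8.

The statistic $D$ computed from $\mathcal N_k$ is the inner product of the column with
$$\frac{\mathbf 1_{\mathcal N_k}-\eta\mathbf 1}{\sqrt{\eta(1-\eta)n}}.$$
These two unit vectors are orthogonal to $\mathbf 1$ and have inner product $\omega$. So the two statistics $D_1,D_2$ are standard normal with correlation $\omega$, and they are independent of $S$.

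Let $F(S,D)=\mathbb E[M'\mid S,D]$. Then $\mathbb E[M_j^{(1)}M_j^{(2)}]=\mathbb E[F(S,D_1)F(S,D_2)]$. Applying (A3) conditionally on $S$ gives (5).

Next let $H=\mathbb E[\,|M'|\mid S,D]/\tau\in[0,1]$. By (A4) and $H^{1+|\omega|}\le H$,
$$\mathbb E[H(S,D_1)H(S,D_2)\mid S]\le\mathbb E[H\mid S]^{2/(1+|\omega|)}.$$
Jensen's inequality gives (6). ∎

*Proof of Theorem 3(a).* Use the minimizing coupling, and let $g=(f(S_j)/\sqrt n)_{j\le p}$. Define
$$L(x)=\mathbb E\big[e^{\mu\cdot x-\|\mu\|^2/2}\mid Z'\big],\qquad L_0(x)=e^{g\cdot x-\|g\|^2/2},\qquad R=L/L_0 .$$
Let $x\sim\mathsf N(0,I_p)$ be independent of everything else. Given $Z'$, the least possible expected error is
$$\tfrac12\,\mathbb E_x\min\{L(x),L(-x)\}.\tag{7}$$

We first show that $R$ is close to one. With $e_k=\mu^{(k)}-g$, Gaussian integration gives
$$\mathbb ER=\mathbb Ee^{-g\cdot e_1},\qquad \mathbb ER^2=\mathbb E\exp\big(e_1\cdot e_2-g\cdot(e_1+e_2)\big).$$
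Since $\mathbb E[g\cdot e_1]=0$, Jensen's inequality gives $\mathbb ER\ge1$.

Given the two sets, the exponent in $\mathbb ER^2$ is a sum of $p$ independent terms. Each has absolute value at most $8\tau^2/n\le1$ and second moment at most $16\tau^2\mathbb EM^2/n^2$. By (5), its mean is at most $|\omega|\mathbb EM^2/n$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then the tail bound for $\omega$, we get
$$\mathbb E(R-1)^2\le\mathbb E\exp\big(\Gamma|\omega|+16\Gamma\tau^2/n\big)-1\le C\xi .$$

Also $\mathbb E\|g\|^2=\Delta^2$ and $\mathrm{Var}\|g\|^2\le\tau^2\Delta^2/n$. Hence $\mathbb E(\|g\|-\Delta)^2\le\tau^2/n\le\xi$.

Put $\kappa=\xi^{1/4}$. By Markov's inequality, with probability at least $1-C\kappa$ over $Z'$,
$$\|g\|\le\Delta+\kappa\qquad\text{and}\qquad\mathbb E_x(R-1)^2\le\kappa^3 .$$
For such a $Z'$, both $R(x)$ and $R(-x)$ are at least $1-\kappa$, outside an event of probability $2\kappa$.

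Now $\min\{L_0(x),L_0(-x)\}=e^{-\|g\||\zeta|-\|g\|^2/2}$, where $\zeta$ is standard normal. The costliest event of probability $2\kappa$ to discard is $\{|\zeta|\le\zeta_0\}$, with $\zeta_0\le C\kappa$. So (7) is at least
$$\frac{1-\kappa}2\,\mathbb E\big[e^{-\|g\||\zeta|-\|g\|^2/2}\mathbf 1\{|\zeta|>\zeta_0\}\big]=(1-\kappa)\,\Phi(-\|g\|-\zeta_0).$$
Averaging over $Z'$ completes the proof. ∎

### 4.2 The Learner

The learner uses the weights $w_j=f(S_j)$. The next lemma bounds each term $w_jM_j$ below by a sum of two terms. The adversary cannot affect the first, and the learner can observe the second.

**Lemma 10.** *There are measurable functions $A$ and $B$ such that*
$$A(x,u)+B(x,v)\le uv\qquad\text{for all }x\in\mathbb R\text{ and }u,v\in[-\tau,\tau],$$
*and $\mathbb EA(X,M)+\mathbb EB(X,f(S))\ge V$. Both $A(X,M)$ and $B(X,f(S))$ are bounded in absolute value by $2\tau^2$ and have second moment at most $4\tau^2V$.*

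*Proof.* Let $Q_x:[0,1]\to[-\tau,\tau]$ be the quantile function of $M$ given $X=x$, and let $T_x(v)=\mathbb P(f(S)>v\mid X=x)$. Define
$$B(x,v)=\int_0^vQ_x(T_x(v'))\,dv',\qquad A(x,u)=\min_{|v|\le\tau}\{uv-B(x,v)\}.$$
The pointwise inequality is immediate. Also $B(x,\cdot)$ is concave and $|B(x,v)|\le\tau|v|$.

Given $(X,Y)$, draw $U$ uniformly between $T_X(f(S))$ and the left limit of $T_X$ at $f(S)$. Then $U$ is uniform on $[0,1]$ given $X$, so $M'=Q_X(U)$ defines an admissible coupling.

For $v>f(S)$ we have $Q_X(T_X(v))\le M'$, and for $v<f(S)$ we have the reverse inequality. So $M'$ is a supergradient of $B(X,\cdot)$ at $f(S)$, which means that
$$A(X,M')+B(X,f(S))=M'f(S).$$
Taking expectations and using Lemma 7 gives the bound on the means. The identity also gives $|A(X,M')|\le2\tau|f(S)|$. The remaining claims follow because $\mathbb Ef(S)^2=V$ and $(M',X)$ is distributed as $(M,X)$. ∎

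*Proof of Theorem 3(b).* Let $h=12\tau n(\Delta+\tau)$. The learner raises the alarm unless the observed sample satisfies
$$\sum_jf(S_j)^2\le pV+h,\qquad \sum_jB(X_j^{\mathcal N},f(S_j))\ge p\,\mathbb EB-h\quad\text{for all }|\mathcal N|=m.\tag{8}$$
If (8) holds, it returns $w=(f(S_j))_j$.

Apply (A1) with $u=3n$ and take a union bound over $\mathcal N$. With probability at least $1-e^{-n}$, the clean sample satisfies (8) and also
$$\sum_jA(X_j^{\mathcal N},M_j)\ge p\,\mathbb EA-h\qquad\text{for all }|\mathcal N|=m.\tag{9}$$

Suppose that a corruption satisfies (8). Choose $\mathcal N$ to contain all of the altered rows. Then $X_j^{\mathcal N}$ is the same in the clean and corrupted samples. Adding (9) to the second inequality of (8), and using Lemma 10, gives $\sqrt n\,\mu\cdot w\ge pV-2h$. Since $pV=n\Delta^2$,
$$\frac{\mu\cdot w}{\|w\|}\ge\frac{n\Delta^2-2h}{\sqrt{n(n\Delta^2+h)}}\ge\Delta-C\tau.\qquad∎$$

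*Proof of Theorem 3(c).* Apply the same test to every subsample of $n-m$ rows, with parameters $\pi'$ and $\eta/(1-\eta)$, and with $h=12\tau n(\Delta'+\tau)$. Return the classifier of any subsample that passes.

There are at most $4^n$ choices of a subsample and a set $\mathcal N$ inside it. So, with probability at least $1-3\cdot4^ne^{-3n}\ge1-e^{-n}$, every such subsample of the clean data satisfies (8) and (9). An untouched subsample therefore passes. Any subsample that passes differs from its clean version in at most $m$ rows, so the preceding argument applies to it. ∎

## 5 Proof of Theorem 4

Admissibility is preserved under mixtures of priors, and so is the property $\mathbb E[M'\mid S]=0$. It therefore suffices to treat $\pi=(1-\varepsilon)\delta_0+\frac\varepsilon2(\delta_\tau+\delta_{-\tau})$, with $\varepsilon=1$ in case (i).

Write $S=M+G$, where $G$ is independent of $(M,D)$, and let $T=(\alpha/\sigma)M-D$. Then
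$$X=\alpha G+\sigma T .$$
Suppose that we construct $M'$ from $(M,T)$, independently of $G$, so that $(M',T)$ is distributed as $(M,T)$. The resulting coupling is admissible. If in addition $\mathbb E[M'\mid M]=0$, then $\mathbb E[M'\mid S]=0$.

For a construction that respects sign symmetry, $\mathbb E[M'\mid M]=0$ is equivalent to $\mathbb E[MM']=0$. The choice $M'=M$ has positive correlation. By mixing, it is enough to find a symmetric choice with $\mathbb E[MM']\le0$.

Let $\pi_\pm=\mathbb P(M=\pm\tau\mid T)$. Given $T$, couple $M$ and $M'$ in opposite order. Then
$$\mathbb E[MM'\mid T]=\tau^2\big\{(2\pi_+-1)_++(2\pi_--1)_+-2\min(\pi_+,\pi_-)\big\}.$$
With $\lambda=\alpha\tau/\sigma$, we have $\mathbb E\min(\pi_+,\pi_-)=\varepsilon\Phi(-\lambda)$. By symmetry, it remains to show that
$$\mathbb E(2\pi_+-1)_+\le\varepsilon\Phi(-\lambda).$$

If $\varepsilon=1$, the left side is $1/2-\Phi(-\lambda)$. The inequality holds because $\Phi(-\lambda)\ge1/4$ when $\lambda^2\le2/5$.

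If $\varepsilon\le1/2$, then $\pi_+>1/2$ implies $T>\lambda/2+\log(1/\varepsilon)/\lambda$. This threshold is at least $2\lambda$ when $\lambda^2\le\frac23\log(1/\varepsilon)$. Since $2\pi_+-1\le\pi_+$, the left side is at most $\mathbb P(M=\tau,\ T>2\lambda)=\frac\varepsilon2\Phi(-\lambda)$. ∎

## 6 Proof of Theorem 5

Let $\ell=\sqrt{2\log N}$. We use $\Phi(-\ell u)=N^{-u_+^2+o(1)}$, which holds uniformly for bounded $u$. The hypotheses of part (a) are in force in Lemmas 11–13.

**Lemma 11.** *We have $\rho(\beta)\le r^*\le\beta$. If $r>r^*$, some point with $x\ge a$ and $t>0$ satisfies both inequalities of (3) strictly.*

*Proof.* Let $I_0(t)=\beta+(t-\sqrt r)_+^2$. The Cauchy–Schwarz inequality gives $I\ge I_0(t)\ge J(t)$. So (3) implies $I\le1$, and also $2I_0(t')-t'^2\le1$ at $t'=\min\{t,1\}$. The minimum of $2I_0(t')-t'^2$ over $[0,1]$ is $2\beta-2r$ for $r\le1/4$, and it is $2\beta-1+2(1-\sqrt r)_+^2$ otherwise. Hence every feasible $r$ is at least $\rho(\beta)$.

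For $r=\beta$, take $x=(\beta+a^2)/(2a)$ and $y=b$. Then $I=x^2=\beta\big(1+\frac{\eta^2}{4(1-\eta)}\big)$ and $J(t)\ge\beta$. So $2I-J(t)\le\beta(1+\eta)\le1$, and $r^*\le\beta$.

Now let $r>r_0$ with $r_0$ feasible, and take a point satisfying (3) for $r_0$. It has $t>0$, because $2I\ge2\beta>1$. If $x<a$, replace $x$ by $2a-x$. This preserves $I$ and increases both $x^2$ and $t$.

Translate the point by $(\sqrt r-\sqrt{r_0})(\alpha,\sigma)$, and replace $r_0$ by $r$. The quantities $I$ and $t-\sqrt r$ are unchanged, while $t$ increases. So does $x^2+y_-^2$, whose derivative along the translation is $2\min\{t,\alpha x\}>0$. Thus the first inequality of (3) is strict, and $2I-t^2<1$.

Finally, $2I-I_0(t)-\beta$ is positively homogeneous of degree two in $(x-a,y-b)$. If $2I-I_0(t)=1$, a slight contraction toward $(a,b)$ makes it less than one and preserves the other strict inequalities. ∎

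**Lemma 12.** *If $r>r^*$, then $V\ge N^{-1+\kappa}$ for some $\kappa>0$ and all large $p$.*

*Proof.* Take the point of Lemma 11. It has $I<1$. Let $\delta=\sqrt{I-\beta}$. The point $(a+\delta,-1)$ has the same $I$ and satisfies the first inequality of (3) strictly. Switch to it if its value of $t$ is larger. Since $J$ is nondecreasing, we may therefore assume that $t\ge\alpha(a+\delta)-\sigma$.

Because $r\ge2\eta$ and $\eta\le1/6$, we have $2\alpha a-\sigma b=(2-3\eta)\sqrt r>2\sigma$. So some $\delta'>\delta$ satisfies
$$t\ge\alpha(\delta'-a)+\sigma(b+1).$$

Let $E=\{S>\ell t\}$ and consider any admissible coupling. On $E$, either $X>\ell(\delta'-a)$ or $Y>\ell(b+1)$. Hence
$$\mathbb P(M'=-\tau,\ E)\le N^{-\beta-\delta'^2}+N^{-1},$$
which is polynomially smaller than $N^{-I}$.

Next let $K=[\ell x,\ell x+1]$. Both marginals of the coupling are fixed, so
$$\begin{aligned}\mathbb P(M'=\tau,\ E)&\ge\mathbb P(M=\tau,\ X\in K)-\mathbb P(X\in K,\ Y\le\ell y)\\&=\mathbb P(M=\tau,\ X\in K,\ Y>\ell y)-\mathbb P(M\ne\tau,\ X\in K,\ Y\le\ell y)\\&\ge N^{-I-o(1)}-N^{-x^2-y_-^2}-N^{-\beta-(x+a)^2}.\end{aligned}$$
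The second term is negligible by strictness. The third is negligible because $I=\beta+(x-a)^2$ when $y\le b$, and $I<x^2$ when $y>b$.

Since $\mathbb P(E)\le2N^{-J(t)}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\mathbb E[M'\mid S]^2\big]\ge\frac{\mathbb E[M'\mathbf 1_E]^2}{\mathbb P(E)}\ge N^{-2I+J(t)-o(1)}.\qquad∎$$

**Lemma 13.** *If $r<r^*$, there is $\kappa>0$ such that, for large $p$, some admissible coupling has $W\le N^{-1-\kappa}$.*

*Proof.* We move the relevant features toward $S=0$ as far as the marginals permit. Let $p_0,p_+,p_-$ be the subprobability densities of $(X,Y)$ on the events $M=0,\tau,-\tau$. Let $p_+(x)=\int p_+(x,y)\,dy$ and $\bar p=p_++p_0/2$. Define $y_0(x)=-\alpha x/\sigma$, and define $y_1(x)$ by
$$\int_{y<y_1(x)}\bar p(x,y)\,dy=p_+(x).$$

Let $q(x,\cdot)$ be the restriction of $\bar p(x,\cdot)$ to $y<\max\{y_0,y_1\}$, rescaled to have mass $p_+(x)$. Then $q\le\bar p$, so
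$$q(x,y)+q(-x,-y)\le(p_0+p_++p_-)(x,y).$$
Assign density $q(x,y)$ to $M'=\tau$, density $q(-x,-y)$ to $M'=-\tau$, and the remainder to $M'=0$. This coupling is admissible.

Let $q_S$ be the density of $S$ under $q$, and let $p_S$ be the full density of $S$. By symmetry,
$$W\le4\tau^2\int q_S^2/p_S .$$

*The range $s\le0$.* Here $y\le y_0(x)$ and $p_+\le p_0/2$, so
$$q(x,y)\le2p_+(x)\varphi(y)/\Phi(y_0(x)).$$
For $x\le0$ this is at most $2\varepsilon\varphi(x)\varphi(y)$. For $x>0$, write $y=y_0+s/\sigma$. The Mills ratio bound gives $\varphi(y)/\Phi(y_0)\le(1+|y_0|)e^{-s^2/2}$. Integrating over $x$ gives $q_S(s)\le C_\eta\,\varepsilon(1+\tau)\varphi(s)$, where $C_\eta$ depends only on $\eta$. Since $p_S\ge\varphi/2$, this range contributes $N^{-2\beta+o(1)}$.

*The range $s>0$.* Write the coordinates as $(\ell x,\ell y)$, and split $q$ into its parts inside and outside the box $|x|,|y|\le\sqrt r+2$. Splitting costs a factor of two. The outside part has $S$-density at most $p_S$, so it contributes at most its mass, which is below $N^{-2}$.

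Inside the box, $q>0$ requires $\ell y<y_1(\ell x)$. That is,
$$\tfrac12\int_{y'<\ell y}p_0(\ell x,y')\,dy'\le\int_{y'>\ell y}p_+(\ell x,y')\,dy'.$$
This implies $I\le x^2+y_-^2+o(1)$, and consequently $q\le\bar p\le N^{-I+o(1)}$.

Since $r$ is not feasible, compactness gives $\kappa'>0$ such that $2I-J(t)\ge1+\kappa'$ at all of these points, for large $p$. Since $r<\beta$, we have $p_S(\ell t)\ge N^{-J(t)-o(1)}$. The inside part therefore contributes at most $N^{-1-\kappa'+o(1)}$. As $2\beta>1$, the lemma follows. ∎

*Proof of Theorem 5(a).* The case $r>r^*$ is Lemma 12. Let $r<r^*$, and run the attack of Section 4.1 with the coupling of Lemma 13. Define
$$U=N\,\mathbb E\big[\,|M_j^{(1)}M_j^{(2)}|\ \big|\ \mathcal N_1,\mathcal N_2\big].$$
By (6), $U\to0$ uniformly on $|\omega|\le\kappa/2$. The complementary event has probability at most $2e^{-\eta n\kappa^2/8}$, and $U\le\Gamma$ always. Hence $\mathbb EU^2\to0$. If $\Gamma=o(n)$, then also $\mathbb Ee^{2U}\to1$.

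For any unit vector $w$ computed from the corrupted sample,
$$\mathbb E(\mu\cdot w)^2\le\mathbb E\big\|\mathbb E[\mu\mu^\top\mid Z']\big\|_F\le\big(\mathbb E(\mu^{(1)}\cdot\mu^{(2)})^2\big)^{1/2}\le\big(\mathbb E[U^2+U\tau^2/n]\big)^{1/2}\to0 .$$
So the expected error of every linear learner tends to $1/2$.

For arbitrary learners, use $e^u\le1+2|u|$ for $|u|\le1$ in each column. With $L$ as in (7), if $\Gamma=o(n)$ then
$$\mathbb E(L-1)^2=\mathbb Ee^{\mu^{(1)}\cdot\mu^{(2)}}-1\le\mathbb Ee^{2U}-1\to0 .$$
The expectation of (7) is at least $1/2-\mathbb E|L-1|$, which tends to $1/2$. ∎

Part (b) is a calculation, given in Appendix B.

*Proof of Theorem 5(c).* The second claim is Theorem 4(ii). For the first, the hypothesis says that $a^2/\eta>\beta$. Let $K$ be the event $|X-\ell a|\le\ell\kappa$, for a small fixed $\kappa>0$. Under any admissible coupling,
$$\mathbb P(M'=\tau,\ S\le0)\le\mathbb P(M=\tau,\ K^c)+\mathbb P(K,\ S\le0).$$
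The first term is $o(\varepsilon)$, and so are the contributions of $M=\pm\tau$ to the second. The contribution of $M=0$ is at most $N^{-(a-\kappa)^2/\eta}=o(\varepsilon)$. By symmetry, $\mathbb E[M'\,\mathrm{sign}(S)]=(1-o(1))\tau\varepsilon$. Hence $V\ge(1-o(1))\tau^2\varepsilon^2$. ∎

## 7 Additional Related Work

Malicious and nasty noise were introduced and analyzed in [Val85, KL93, BEK02], and they are compared in [BHMS25]. Poisoning attacks based on concentration of measure appear in [MDM19]. Hoang [Hoa24] showed that high dimension makes certain robust training procedures vulnerable to poisoning. Our lower bounds are not tied to a training procedure.

Several ingredients of the proofs are classical. Choosing a least favorable distribution and using its score goes back to Huber [Hub64]. Lemma 10 is Kantorovich duality on the line [Vil03]. The comparison of two posterior draws is a form of the second moment method used for detection boundaries [IS03]. Allowing an alarm follows the idea of testable learning [RV23].

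## 8 Discussion

Poisoning affects crowds of weak features in two ways. A dense crowd of very weak features can be neutralized without a trace. A sparse crowd survives, because an undetected adversary has only a limited supply of extreme scores with which to hide the relevant features.

Our results have several limits.

- For learners without an alarm, parts (a) and (c) of Theorem 3 do not coincide. We locate their rare-weak boundary only to within $O(\eta)$.
- Although (1) is defined for every $\pi$, our evaluation of the threshold for $\beta<1/2$ leaves a factor of three. Theorem 5(a) also requires $\eta$ to be small in terms of $\beta$.
- The lower bounds for nonlinear learners restrict $\Gamma$. When the signal is very large, the test point itself may reveal which examples were corrupted.
- The test (8) takes exponential time. The hardness results of [BB20] for robust sparse estimation suggest that efficient learners may face a different boundary.

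The construction in Lemma 10 does not rely on normality. It would be interesting to evaluate the corresponding transport problem for the Boolean model of [HL12, CL21].

## Appendix A: Standard Inequalities

**(A1) Bernstein's inequality** [BLM13]. Let $U_1,\dots,U_p$ be independent, with $|U_j|\le K$ and $\mathbb EU_j^2\le v$. Each one-sided deviation of $\sum_jU_j$ from its mean exceeds $\sqrt{2pvu}+2Ku$ with probability at most $e^{-u}$.

**(A2) Sampling without replacement** [Hoe63]. If $\mathcal N_1$ and $\mathcal N_2$ are independent uniform $m$-subsets of $[n]$, then $|\mathcal N_1\cap\mathcal N_2|$ differs from $m^2/n$ by more than $u$ with probability at most $2e^{-2u^2/m}$.

In the last two statements, $D_1$ and $D_2$ are jointly normal, with standard marginals and correlation $\omega$. See [Jan97].

**(A3) Hermite expansion.** $|\mathrm{Cov}(F(D_1),F(D_2))|\le|\omega|\,\mathrm{Var}\,F(D_1)$.

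**(A4) Hypercontractivity.** For $H\ge0$, $\mathbb E[H(D_1)H(D_2)]\le\big(\mathbb EH(D_1)^{1+|\omega|}\big)^{2/(1+|\omega|)}$.

## Appendix B: Proof of Theorem 5(b)

Implied constants depend on $\beta$. Write $\rho=\rho(\beta)$, and recall that $r^*\ge\rho$.

First let $\beta<3/4$, so that $\beta-3\rho>0$. Put
$$K=2\sqrt{\rho(\beta-3\rho)}=\sqrt{(2\beta-1)(3-4\beta)},\qquad d(x)=\sqrt{\beta+a^2-2ax}.$$
Consider $r=\rho+O(\sqrt\eta)$. For $x$ near $2a$ and $y=-d(x)$, the first inequality of (3) is an equality, $J(t)=t^2$, and
$$2I-t^2=2\beta-2r+(x-2a)^2+2\sigma x\,d(x)+O(\eta).$$
The function $x\,d(x)$ is Lipschitz near $2a$, and at $2a$ it equals $K+O(\sqrt\eta)$. So the minimum of $2I-t^2$ over these points is
$$1+2(\rho-r)+2K\sqrt\eta+O(\eta).\tag{10}$$
This gives $r^*\le\rho+K\sqrt\eta+O(\eta)$.

Conversely, suppose that $r=\rho+O(\sqrt\eta)$ and that $(x,y)$ satisfies (3). Then $I\le1$, so $0\le t\le\alpha x+\sigma(b+1)$. Hence
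$$1\ge2I-t^2\ge1+(x-2a)^2-O(\sqrt\eta),$$
and $x$ is near $2a$. The first inequality of (3) now forces $y\le-d(x)$. Therefore $2I-t^2$ is at least (10), which gives $r\ge\rho+K\sqrt\eta-O(\eta)$.

Finally let $\beta\ge3/4$. For $r$ near $\rho$, take $x=(\beta+a^2)/(2a)$ and $y=0$. Then $I=x^2$ and $2I-J(t)=x^2+O(\eta)$. As a function of $a$, the value $x$ equals one at $a=\sqrt\rho$ and has negative derivative there. So some $r=\rho+O(\eta)$ is feasible. ∎
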